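\documentclass[12pt]{llncs}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,cite}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\gamefam}{\mathfrak{G}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\teams}{\mathcal{T}}
\newcommand{\funs}{\mathcal{X}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\wincond}{\mathrm{Win}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dur}{\mathrm{Dur}}
\newcommand{\muller}{\mathrm{Muller}}
\newcommand{\pspace}{\textsc{PSpace}}

\title{Referees for Infinite Games: \newline How Long a Muller Game Must Be Played}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A referee stops an infinite game after finitely many moves and announces a verdict in such a way that the winner, or the value, of the game is retained.
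For Muller games with $n$ vertices, McNaughton's scores yield a referee that needs $3^n$ moves.
It knows neither the winning condition nor the owners of the vertices, and its verdict is a set of vertices.
We show that the optimal duration of such referees lies between $2^{\Omega(\sqrt n)}$ and $2^{\bigo(\sqrt n\log n)}$.
If the referee knows either the owners or the winning condition, then polynomially many moves suffice, although it still does not know the edges of the arena.

For referees that know the condition, the polynomial bound extends to all quantitative games with prefix-independent Borel costs.
For classes of such games that are closed under subgames and whose finite values are at most exponential, we characterize when the referee can also run in polynomial time, given the condition and the owners.
This is possible if and only if the threshold problem is in \pspace{} and its one- and zero-player restrictions are in NP, coNP, and P, respectively.
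Parity games with costs satisfy this criterion.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Infinite games on finite graphs are commonly solved by reducing them to larger games with simpler winning conditions.
Weinert~\cite{Weinert} extended this method to quantitative games and proposed vertex-ranked games as its targets.
One of his applications reduces quantitative Muller games to vertex-ranked safety games.
He also points out two limits of the method.
First, the resulting games may be exponentially large, and it is open how to obtain polynomial-space algorithms from them, e.g., for parity games with costs.
Second, classical reductions cannot move a winning condition down the Borel hierarchy, and he asks for the corresponding boundaries in the quantitative setting.

The application to Muller games suggests a way to study both issues.
It builds on work of Neider, Rabinovich, and Zimmermann~\cite{NRZ14}, who do descend in the Borel hierarchy: they retain the winner of the game, though not the winner of each play.
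Their tool are the scores that McNaughton~\cite{McNaughton00} designed to let a \emph{referee} stop a Muller game after finitely many moves.
A referee turns an infinite game into a finite tree with ranked leaves.
The space needed to evaluate this tree is governed by its depth, i.e., by the duration of the plays.
Thus, we ask for how long an infinite game has to be played.

For parity and mean-payoff games it suffices to wait for the first cycle~\cite{AminofRubin17,EhrenfeuchtMycielski79}.
For Muller games with $n$ vertices, McNaughton obtained a bound of $(n!+1)^n$ moves.
Fearnley and Zimmermann~\cite{FearnleyZimmermann12} showed that one may stop as soon as some set of vertices reaches score three, which happens within $3^n$ moves.
Both referees look only at the sequence of visited vertices and announce a set, which then stands in for the set of vertices visited infinitely often.
To the best of our knowledge, $3^n$ is the best known upper bound, and superpolynomial lower bounds are known only for particular rules such as scores.

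\paragraph*{Contributions}
We determine the optimal duration of such referees up to a logarithmic factor in the exponent.
It is neither polynomial nor exponential: $2^{\bigo(\sqrt n\log n)}$ moves suffice, and every referee needs $2^{\Omega(\sqrt n)}$ moves, regardless of its computational power.
We moreover identify the cause of this growth.
A referee that knows who owns each vertex needs only $\bigo(n^5)$ moves.
More generally, if the vertices are split into $k\le\sqrt n$ known teams, each belonging entirely to one unknown player, then the optimal duration is $2^{\Theta(k)}$ up to a factor polynomial in~$n$.

A referee that knows the winning condition also needs only polynomially many moves.
This holds for every prefix-independent Borel cost function, so for these the Borel hierarchy poses no obstacle if only values are to be retained.
Finally, for classes of such games that are closed under subgames and have at most exponential finite values, we characterize the existence of polynomial-time referees in terms of the complexity of the threshold problem.
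Table~\ref{tab:contributions} summarizes the bounds.

\begin{table}
\centering\footnotesize
\begin{tabular}{llcc}\toprule
Condition & Known to the referee & Lower bound & Upper bound\\ \midrule
Muller & only the vertex set & $2^{\Omega(\sqrt n)}$ & $2^{\bigo(\sqrt n\log n)}$\\
Muller & $k$ teams & $2^{\Omega(\min\set{k,\sqrt n})}$ & $\bigo(k2^kn^5)$\\
Muller & owners & -- & $\bigo(n^5)$\\ \midrule
Prefix-independent Borel & cost function & -- & $\bigo(n^6)$\\
Prefix-independent Borel & cost function and owners & -- & $\bigo(n^3)$\\ \bottomrule
\end{tabular}
\caption{The duration of referees for games with $n$ vertices. The referees in the upper bounds do not know the edges of the arena. The lower bounds hold even for referees that do.}
\label{tab:contributions}
\end{table}

Our referees interpret some moves as messages, and the players use these to debate the outcome of the game.
For Muller games, the debate is a many-party variant of the trap-depth game of Grinshpun et al.~\cite{GPRT14}, which rests on the decompositions of McNaughton~\cite{McNaughton93} and Zielonka~\cite{Zielonka98}.
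The difficulty is that a vertex can only speak when it is visited, which the opponent may prevent.
Our lower bound exploits this with a variant of pointer chasing~\cite{NisanWigderson93}.
We analyze it by restoring blockwise density, a technique due to G\"o\"os et al.~\cite{GLMWZ16,GPW17}; see~\cite{MYZ25,Viola25} for related proofs for ordinary pointer chasing.
The idea of pairing two independent functions, so that nobody can control both values, is known from combiners for backdoored random oracles~\cite{BFM18,DFMT20}.

\paragraph*{Structure of this work}
We fix notation in Section~\ref{sec:preliminaries}.
In Section~\ref{sec:referees}, we define referees and show how to construct them from debates.
Section~\ref{sec:muller} contains the upper and lower bounds for Muller games.
In Section~\ref{sec:applications}, we turn to general quantitative games, to polynomial space, and to parity games with costs.

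\section{Preliminaries}
\label{sec:preliminaries}

Let $\nats_\infty=\nats\cup\set{\infty}$.
Logarithms are binary.
An \emph{arena} $\arena=(V,V_0,V_1,E,v_I)$ is a finite directed graph $(V,E)$ without terminal vertices, with an initial vertex $v_I$ and a partition of $V$ into the possibly empty sets $V_0$ and $V_1$ of vertices of Player~$0$ (she) and Player~$1$ (he).
Throughout, $n=|V|$ and $V$ is linearly ordered.
A \emph{play} is an infinite path from $v_I$, and a \emph{move} is the traversal of one edge.
A \emph{strategy} for Player~$i$ selects a successor after each play prefix ending in $V_i$.
Player~$i$ \emph{can enforce} a property of plays if all plays consistent with some strategy of that player have this property.
For $H\subseteq V\times V$ we write $H(u)$ for the set of successors of $u$ and $H[U]$ for the subgraph induced by $U\subseteq V$.

\subsection{Qualitative Games}

A set $\wincond\subseteq V^\omega$ is \emph{prefix-independent} if $\pi\rho\in\wincond\Leftrightarrow\rho\in\wincond$ for all $\pi\in V^*$ and $\rho\in V^\omega$.
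Let $\inf(\rho)$ be the set of vertices occurring infinitely often in $\rho$.
For $\fam\subseteq 2^V$, the \emph{Muller condition} $\muller(\fam)=\set{\rho\mid\inf(\rho)\in\fam}$ is prefix-independent and Borel.
If $\wincond$ is Borel, then in each arena either Player~$0$ can enforce $\wincond$ or Player~$1$ can enforce its complement~\cite{Martin75}.

Fix $\wincond$, a relation $H$, and a set $P\subseteq V$.
We say that $P$ \emph{dominates} $U$ in $H$ if $U\neq\emptyset$, the graph $H[U]$ has no terminal vertices, and a player who moves at the vertices in $P\cap U$ can enforce $\wincond$ in $H[U]$ from every initial vertex.

\subsection{Quantitative Games}

A \emph{quantitative game} $\game=(\arena,\cost)$ has a cost function $\cost\colon V^\omega\to\nats_\infty$.
Its \emph{value} $\val(\game)$ is the least $b\in\nats_\infty$ such that Player~$0$ can enforce a cost of at most $b$.
The \emph{threshold problem} asks whether $\val(\game)\le b$ for a given $b\in\nats$ in binary.
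We call $\cost$ prefix-independent, or Borel, if all sets $\set{\rho\mid\cost(\rho)\le b}$ are.

\section{Referees}
\label{sec:referees}

A \emph{referee} of \emph{duration} $T$ is a function $R\colon V^{T+1}\to\Gamma$ into some set $\Gamma$ of \emph{verdicts}.
The verdict on a play $v_0v_1v_2\cdots$ is $R(v_0\cdots v_T)$.
A referee that decides earlier ignores the remaining moves.
If $\Gamma=\nats_\infty$, then $R$ \emph{retains the value} of $\game$ if replacing the cost of each play by its verdict does not change the value.

In the terminology of~\cite{Weinert}, such a referee yields a memory structure, which stores the first $T$ moves, and a vertex-ranked $\sup$-game, whose ranks are zero before the verdict and equal to the verdict afterwards.
This is weaker than a quantitative reduction, since the costs of individual plays may change.
What makes referees nontrivial is that a single one has to serve all edge relations on $V$.

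We construct referees from protocols in which all parties may speak freely.
Fix a partition $\teams$ of $V$ into $k$ \emph{teams}.
Let $H\subseteq V\times V$ and let $U\neq\emptyset$ be such that $H[U]$ has no terminal vertices.
A vertex $u$ is \emph{branching} if $|H(u)|\ge2$.
The \emph{speakers} of $U$ are the teams that contain a branching vertex from $U$.
A \emph{debate} on $(H,U)$ has $r\ge0$ rounds, in each of which every speaker sends a message of $L\ge1$ bits.
Its verdict is a function of these messages.
A union $P$ of teams \emph{can enforce} $\Gamma'\subseteq\Gamma$ in the debate if the speakers contained in $P$ can choose their messages, depending on those of earlier rounds, such that the verdict is always in $\Gamma'$.

\begin{theorem}
\label{thm:debates}
Let a debate with $r$ rounds and messages of $L$ bits be given for every pair $(H,U)$ as above, and let
\[
N=kL\cdot\min\left\{r2^k,\binom{k+r}{r}\right\}\enspace.
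\]
There is a referee of duration $(N+1)\,n\,(n+1)^2$ with the following property.

Let $\arena=(V,V_0,V_1,E,v_I)$ be an arena in which $V_i$ is a union of teams, let $\wincond$ be prefix-independent, and let $\Gamma'\subseteq\Gamma$.
Assume that $V_i$ can enforce $\Gamma'$ in the debate on $(H,U)$ whenever $H\subseteq E$ and $V_i$ dominates $U$ in $H$.
If Player~$i$ can enforce $\wincond$ in $\arena$, then Player~$i$ can enforce a verdict in $\Gamma'$.
\end{theorem}

Intuitively, the referee cannot choose which vertex it hears next.
It can, however, name a set $X$ of vertices and then either hear from one of them or find a subgame avoiding $X$ that is still won by the winner.
We first make this precise and afterwards show that it suffices to complete some debate.

A \emph{record} is a triple $(H,S,C)$ of a relation $H\subseteq V\times V$, a set $S$ of \emph{settled} vertices, each of which has a successor in $H$, and a set $C$ of \emph{convicted} vertices.
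A nonempty set $U\subseteq S$ is \emph{closed} if $H(u)\subseteq U$ for all $u\in U\setminus C$ and $H(u)\cap U\neq\emptyset$ for all $u\in U\cap C$.
In particular, $H[U]$ then has no terminal vertices.
A \emph{barrier} is a set $X\subseteq V$ that intersects every closed set.

For $X\subseteq V$, let $A_0=X\cup(V\setminus S)$ and
\[
A_{j+1}=A_j\cup\set{u\in S\setminus C\mid H(u)\cap A_j\neq\emptyset}\cup\set{u\in S\cap C\mid H(u)\subseteq A_j}\enspace.
\]
If $A_0$ is empty, then so are all $A_j$.
Hence, the sequence is constant from $A_{n-1}$ onwards.
If $V\setminus A_{n-1}$ is nonempty, then it is a closed set disjoint from $X$.
Conversely, a closed set disjoint from $X$ is disjoint from all $A_j$, by induction.
Thus, $X$ is a barrier if and only if $A_{n-1}=V$.
In this case, the \emph{index} of $u$ is the least $j$ with $u\in A_j$.
For $u\notin A_0\cup C$, we call the least vertex in $H(u)$ of smaller index the \emph{recommended} successor of $u$.

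A \emph{hearing} for a record is a deterministic procedure that repeatedly names a barrier $X$ and receives an \emph{answer} $(u,\beta)\in X\times\set{0,1}$, until it returns a verdict.
If it names the empty barrier, it receives no answer and returns no verdict.
A set $P$ \emph{can enforce} $\Gamma'$ in a hearing if one can choose the bit $\beta$ whenever $u$ is a branching vertex in $P$, depending on $u$ and on the earlier answers, such that no verdict outside of $\Gamma'$ is returned.
The vertices $u$ and all other bits are chosen adversarially.

\begin{lemma}
\label{lem:hearings}
Let a hearing that receives at most $N$ answers be given for every record.
There is a referee of duration $(N+1)\,n\,(n+1)^2$ with the following property.

Let Player~$i$ be able to enforce the prefix-independent condition $\wincond$ in an arena $(V,V_0,V_1,E,v_I)$.
Assume that $V_i$ can enforce $\Gamma'$ in the hearing for each record $(H,S,C)$ such that $H\subseteq E$ and $V_i$ dominates all closed sets in $H$.
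Then Player~$i$ can enforce a verdict in $\Gamma'$.
\end{lemma}

\begin{proof}
The referee begins with the record $(\emptyset,\emptyset,\emptyset)$ and runs its hearing.
While the current hearing waits for an answer from $X$, the referee processes a move $(u,v)$ by the first applicable rule:
\begin{enumerate}
\item If $(u,v)\notin H$, add it to $H$.
\item If $u\notin S$, add $u$ to $S$.
\item If $u\in X$, give the answer $(u,\beta)$, where $\beta=0$ if and only if $v=\min H(u)$.
\item If $u\notin C$ and $v$ is not the recommended successor of $u$, add $u$ to $C$.
\item Otherwise, do nothing.
\end{enumerate}
Whenever the record changes, the referee abandons the hearing and starts that of the new record.\footnote{Restarting after each of boundedly many detected deviations resembles player elimination in secure computation~\cite{HMP00}.}
It announces the first verdict that is returned.

A move handled by the fifth rule decreases the index, so there are at most $n-1$ such moves in a row.
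Hence, each hearing returns a verdict or is abandoned within $(N+1)n$ moves.
The record changes at most $n^2+2n<(n+1)^2$ times, which yields the claimed duration.

Let $W$ be the set of vertices from which Player~$i$ can enforce $\wincond$, and call an edge \emph{safe} if it ends in $W$.
By prefix-independence, plays consistent with a strategy enforcing $\wincond$ use only safe edges.
In particular, all edges leaving vertices of $W\setminus V_i$ are safe, and each vertex of $W\cap V_i$ has a safe edge.

At $u\in V_i$, Player~$i$ takes a safe edge outside of $H$ whenever there is one.
Otherwise, the player moves to a vertex of $H(u)$ as follows.
If $u\in S\setminus X$, it is the recommended successor.
If $u\in S\cap X$ is branching, it encodes the bit required to enforce $\Gamma'$ in the current hearing.
In the remaining cases it is arbitrary.
However the bits are chosen, induction shows that the play remains in $W$, that $V_i\cap C=\emptyset$, and that $H$ contains all safe edges of each $u\in V_i\cap S$.
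The last property holds because $u$ is only settled when one of its edges is repeated.

It remains to show that each record that arises satisfies the assumption, so that the required bits exist.
Clearly, $H\subseteq E$ and $S\subseteq W$.
Let $U$ be closed, let $v\in U$, and let $\sigma$ enforce $\wincond$ from $v$ in the arena.
At vertices of $V_i\cap U$ the strategy $\sigma$ takes safe edges.
These belong to $H$ and, as $V_i\cap C=\emptyset$, remain in $U$.
Every move of the opponent in $H[U]$ is a move in the arena.
Thus, $\sigma$ enforces $\wincond$ from $v$ in $H[U]$, i.e., $V_i$ dominates $U$.
\qed
\end{proof}

A single debate may wait forever for one of its speakers.
We therefore run several debates at once.

\begin{lemma}
\label{lem:scheduling}
Let debates and $N$ be as in Theorem~\ref{thm:debates}.
Every record $(H,S,C)$ has a hearing that receives at most $N$ answers such that the following holds:
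If a union of teams can enforce $\Gamma'$ in the debate on $(H,U)$ for every closed $U$, then it can enforce $\Gamma'$ in the hearing.
\end{lemma}

\begin{proof}
The hearing keeps an initially empty list of running debates, ordered from old to young.
The \emph{level} of a debate is the number of its completed rounds.
It \emph{waits for} those speakers whose message for the current round is incomplete.
Let $X$ be the set of all branching vertices of all teams that some debate waits for.
The hearing repeats the following step.
\begin{itemize}
\item If $X$ is not a barrier, it picks a closed set $U$ disjoint from $X$ and appends a new debate on $(H,U)$ to the list.
If $r=0$ or if $U$ has no speakers, it returns the verdict of this debate at once.
\item If $X$ is a barrier, it names $X$.
Given the answer $(u,\beta)$, it appends $\beta$ to the message of the team of $u$ in the oldest debate waiting for that team.
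If this debate thereby reaches level $r$, its verdict is returned.
\end{itemize}
Only branching vertices answer.
Hence, a union of teams controls all bits of its messages and can follow its strategy in each debate separately.
This proves the claim about $\Gamma'$.

To count the answers, observe that no speaker of a newly opened debate is being waited for, since it has a branching vertex in $U$ and $U\cap X=\emptyset$.
Each running debate, in contrast, waits for one of its speakers.
Thus, the debates have pairwise distinct sets of speakers.
There are at most $2^k$ of them, and each absorbs at most $rkL$ answers.
This yields the first bound.

For the second bound, we add one rule: when a debate rises from level $j$ to level $j+1$, all other debates of level at most $j$ are discarded.
This does not affect the claim about $\Gamma'$.
Now the levels are non-increasing along the list, and a debate that has just risen is the youngest one.
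We claim that no speaker of a debate is ever waited for by an older debate in the list.
This holds when the debate is opened.
It is preserved, since an older debate only starts to wait for additional teams when it rises, which discards all younger ones.

Hence, the debates in the list wait for nonempty and pairwise disjoint sets of teams, so there are at most $k$ of them.
Their levels form one of the $\binom{k+r}{r}$ non-increasing sequences over $\set{0,\dots,r-1}$ of length at most $k$.
Each opening and each rise increases this sequence lexicographically, where a proper extension counts as larger.
At most $kL$ answers are received while the sequence has a given value.
This yields the second bound, and we use whichever variant has the smaller one.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:debates}]
Apply Lemma~\ref{lem:hearings} to the hearings from Lemma~\ref{lem:scheduling}.
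\qed
\end{proof}

\begin{remark}
\label{rem:efficient}
Barriers, closed sets, and recommended successors are obtained from the sets $A_j$.
Thus, apart from evaluating the one debate that finishes, the referee runs in time polynomial in its duration.
\end{remark}

\section{Refereeing Muller Games}
\label{sec:muller}

Let $\teams$ be a partition of $V$ into teams.
A referee with verdicts in $2^V$ is \emph{sound for} $\teams$ if the following holds for every arena on $V$ in which $V_0$ is a union of teams and for every $\fam\subseteq2^V$:
Player~$0$ can enforce $\muller(\fam)$ if and only if she can enforce a verdict in $\fam$.
Let $\dur(n,k)$ be the least $T$ such that every partition of $n$ vertices into at most $k$ teams has a sound referee of duration $T$.

Thus, $\dur(n,2)$ concerns referees that know the owners of the vertices, and $\dur(n,n)$ concerns those that know only $V$.
The result of Fearnley and Zimmermann~\cite{FearnleyZimmermann12} gives $\dur(n,n)\le3^n$.

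\begin{remark}
A sound referee $R$ also serves all costs of the form $c(\inf(\rho))$ with $c\colon2^V\to\nats_\infty$.
Applying soundness to the families $\set{U\mid c(U)\le b}$ shows that $c\circ R$ retains the value.
This includes the vertex-ranked $\limsup$-games of~\cite{Weinert} whose underlying condition is a Muller condition.
\end{remark}

\subsection{Upper Bounds}

\begin{theorem}
\label{thm:upper}
We have $\dur(n,k)\in\bigo(k2^kn^5)$ and $\dur(n,n)\le n^{\sqrt n}\cdot2^{\bigo(\sqrt n)}$.
\end{theorem}

In our debates, the speakers shrink a candidate verdict until nobody objects to it.
The following well-known fact (cf.~\cite{GPRT14,McNaughton93,Zielonka98}) shows that the winner can object to every bad candidate by giving up only her own edges.

\begin{lemma}
\label{lem:trap}
Let $P$ dominate $Y$ in $H$ with respect to $\muller(\fam)$, and let $Y\notin\fam$.
Then $P$ dominates some $Y'\subsetneq Y$ such that every vertex of $Y'$ with a successor in $Y\setminus Y'$ belongs to $P$.
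\end{lemma}

\begin{proof}
Let $\sigma$ enforce $\muller(\fam)$ in $H[Y]$ from some vertex.
For a prefix $\pi$ consistent with $\sigma$, let $Y_\pi$ be the set of last vertices of the finite extensions of $\pi$ that are consistent with $\sigma$, including $\pi$ itself.
If $Y_\pi=Y$ held for all $\pi$, then we could construct a play $\rho$ consistent with $\sigma$ with $\inf(\rho)=Y\notin\fam$.
Hence, $Y'=Y_\pi\subsetneq Y$ for some $\pi$.
All successors in $Y$ of a vertex of $Y'\setminus P$ are in $Y'$.
From each vertex of $Y'$, continuing $\sigma$ after an extension of $\pi$ that ends there remains in $Y'$ and enforces $\muller(\fam)$.
\qed
\end{proof}

The candidate may shrink up to $n-1$ times.
To save rounds, we let the speakers announce their objections to many candidates in advance.

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix $1\le q\le n$, and let $r=\lceil n/q\rceil$ and $L=n\sum_{j<q}\binom nj$.
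The debate on $(H,U)$ keeps a candidate, which is initially $U$.
Consider a round that begins with the candidate $Y_0$.
For each $Y\subseteq Y_0$ with $|Y_0\setminus Y|<q$, each speaker \emph{proposes} a subset of $V$.
These proposals fit into $L$ bits.
A nonempty set $Y'\subsetneq Y$ is a \emph{refinement} of such a $Y$ if
\begin{itemize}
\item $H[Y']$ has no terminal vertices, and
\item each vertex of $Y'$ with a successor in $Y\setminus Y'$ belongs to a speaker that proposes $Y'$ for $Y$.
\end{itemize}
As long as the candidate has lost fewer than $q$ vertices in this round, it is replaced by a refinement, chosen by some fixed rule.
If it has none, it becomes the verdict and later rounds are ignored.
Since candidates are nonempty and $rq\ge n$, a verdict is fixed within $r$ rounds.

Let a union $P$ of teams dominate $U$ with respect to $\muller(\fam)$.
We show that $P$ can enforce $\fam$ in this debate.
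For each $Y\notin\fam$ that $P$ dominates, all its speakers propose the same set $Y^*$ given by Lemma~\ref{lem:trap}.
For all other $Y$ they propose $\emptyset$.

Then $P$ dominates every candidate.
Indeed, let $Y'$ refine a dominated set $Y$.
If some vertex of $P\cap Y'$ has a successor in $Y\setminus Y'$, then $Y'=Y^*$.
Otherwise, passing from $H[Y]$ to $H[Y']$ restricts only the moves of the opponent, so $P$ dominates $Y'$.

Moreover, a candidate $Y\notin\fam$ does not become the verdict, since $Y^*$ refines it.
To see this, let $u\in Y^*$ have a successor in $Y\setminus Y^*$.
Then $u\in P\cap U$, and $u$ is branching, as it also has a successor in $Y^*$.
Hence, its team is a speaker and proposes $Y^*$.

By Theorem~\ref{thm:debates}, applied to Player~$0$ and $\fam$ as well as to Player~$1$ and $2^V\setminus\fam$, the winner of the Muller game can enforce a verdict in his or her own family.
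By determinacy, the referee is sound.

For $q=1$ we have $r=L=n$ and $N\le k2^kn^2$, which yields the first bound.
For $k\le n$ and $q=\lceil\sqrt n\rceil$ we have $r\le q$ and
\[
\binom{k+r}{r}\le\binom{n+q}{q}\le(2e\sqrt n)^q\enspace,\qquad L\le n\,(en/q)^q\le n\,(e\sqrt n)^q\enspace.
\]
Thus, $N\le n^2(2e^2n)^q$, which yields the second bound.
\qed
\end{proof}

\subsection{Lower Bound}

We now show that both the exponential dependence on $k$ and the square root in the exponent are unavoidable.

\begin{theorem}
\label{thm:lower}
If $\ell=\lfloor\min\set{k,\sqrt n}/21\rfloor$ is at least two, then $\dur(n,k)>2^\ell$.
\end{theorem}

Intuitively, each team in our construction can insist on displaying a private function of a value displayed by other teams.
As the referee does not know which team is Player~$0$, it has to satisfy all of them.
To do so, it has to consult certain teams in a prescribed order.
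We route the play according to a binary counter, which makes every suitable order unavailable.

Let $d=2\ell+1$, $w=4\ell+6$, $D=\set{0,1}^w$, and $Z=D^4$.
We refer to the four entries of an element of $Z$ as its \emph{components} and write $\mathbf 0$ for the all-zero element of $Z$.
Furthermore, let
\[
(s_1,\dots,s_d)=(1,2,\dots,\ell,\;1,\;\ell,\ell-1,\dots,1)\enspace.
\]
We use a single graph, built from the following parts.
\begin{itemize}
\item A \emph{switch} is a vertex with two private successors, its \emph{markers} $0$ and $1$.
Both markers have a single, common successor.
A \emph{register} is a series of $w$ switches with their markers, so a pass through it spells an element of $D$.
\item For $1\le i\le d$ and $a,a'\in\set{0,1}$, the \emph{link} $(i,a,a')$ consists of two registers.
The \emph{block} $(i,a)$ consists of the four registers of the links $(i,a,0)$ and $(i,a,1)$.
For $i>1$, the \emph{source} of the link $(i,a,a')$ and of its registers is the block $(i-1,a')$.
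\item For $1\le j\le\ell$ and $a\in\set{0,1}$, the \emph{branch} $(j,a)$ is a series of all registers of all blocks $(i,a)$ with $s_i=j$.
\item There are \emph{hubs} $h_1,\dots,h_\ell$.
Both branches $(j,0)$ and $(j,1)$ lead from $h_j$ to $h_{j+1}$, where $h_{\ell+1}=h_1$.
The initial vertex is $h_1$.
\end{itemize}
This graph has $\ell+24dw\le(21\ell)^2\le n$ vertices.
We pad it to size $n$ by unreachable vertices with self-loops.
Each register is a team, and the remaining vertices form one further team.
Thus, there are $8d+1\le21\ell\le k$ teams.

A play decomposes into \emph{laps} $0,1,2,\dots$, each beginning in $h_1$.
It \emph{follows the counter} if, in each lap $t<2^\ell$, it takes from $h_j$ the branch $(j,a)$, where $a$ is the $j$-th most significant of the $\ell$ bits of $t$.

\begin{lemma}
\label{lem:counter}
Let a play follow the counter and let $x\in\set{0,1}^\ell$.
Its first $2^\ell$ laps do not contain moves $m_1<\dots<m_d$ such that each $m_i$ starts in the branch $(s_i,x_{s_i})$.
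\end{lemma}

\begin{proof}
Assume otherwise and let $t_i$ be the lap of $m_i$.
Then $t_1\le\dots\le t_d$, and $t_\ell<t_{\ell+1}$ due to $s_\ell=\ell>1=s_{\ell+1}$.
We read $x$ as a number and write $t|_j$ for the number formed by the $j$ leading bits of $t$.
By induction, $t_j|_j\ge x|_j$ for all $1\le j\le\ell$: the $j$-th bits of $t_j$ and $x$ agree, and for $j>1$ we have $t_j|_{j-1}\ge t_{j-1}|_{j-1}\ge x|_{j-1}$.
Symmetrically, $t_{d+1-j}|_j\le x|_j$ for all $1\le j\le\ell$.
For $j=\ell$ we obtain $x\le t_\ell<t_{\ell+1}\le t_{\ell+2}\le x$, a contradiction.
\qed
\end{proof}

Next, we define the winning conditions.
Let $U\subseteq V$.
A branch is \emph{active} in $U$ if $U$ contains all its switches.
We call $U$ \emph{regular} if every branch is active or disjoint from $U$, and if for every $j$ one of the branches $(j,0)$ and $(j,1)$ is active.
The set $U$ \emph{shows} $y\in D$ in a register if, of the markers of that register, it contains exactly those spelling $y$.
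It shows $z\in Z$ in a block if it shows the components of $z$ in the four registers.

For a register $g$ of a link $(i,a,a')$ and a function $f\colon Z\to D$, let $\fam_{g,f}$ consist of those regular sets $U$ in which the branch of $g$ is not active, or which satisfy all of the following:
\begin{itemize}
\item If $i=1$, then $U$ shows $f(\mathbf 0)$ in $g$.
\item If $i>1$ and $U$ shows $z$ in the source of $g$, then $U$ shows $f(z)$ in $g$.
\item If $i>1$ and $U$ is disjoint from the source of $g$, then $U$ shows some value in $g$.
\end{itemize}

\begin{lemma}
\label{lem:register}
If $V_0$ is the register $g$, then Player~$0$ can enforce $\muller(\fam_{g,f})$.
\end{lemma}

\begin{proof}
The set $\inf(\rho)$ is regular for every play $\rho$.
At each switch of $g$, Player~$0$ moves according to the corresponding bit of $f(z)$.
Here, $z=\mathbf 0$ if $i=1$.
Otherwise, $z$ lists the most recently visited marker of each switch of the source, with default $0$.
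In each of the three cases above, $z$ is eventually constant, and in the second case its final value is the one shown by $\inf(\rho)$.
If the branch of $g$ is active, then $\inf(\rho)$ shows $f(z)$ in $g$ for this final value.
\qed
\end{proof}

To show that the referee has to consult the links in order, we need one further notion.
A nonempty set $\funs\subseteq D^Z$ of functions is \emph{dense outside of} $I\subseteq Z$ if, for all $J\subseteq Z\setminus I$ and all $y\in D^J$, the fraction of those $f\in\funs$ that agree with $y$ on $J$ is at most $2^{-w|J|/2}$.

\begin{proof}[of Theorem~\ref{thm:lower}]
Towards a contradiction, assume that there is a sound referee of duration $T\le2^\ell$.
By Lemma~\ref{lem:register}, for all $g$ and $f$ there is a strategy $\sigma_{g,f}$ for the vertices of $g$ that enforces a verdict in $\fam_{g,f}$, whatever happens at the other vertices.
A tuple $(f_g)_g$ of functions, one per register, determines a unique sequence of $T$ moves that follows the counter and is consistent with all $\sigma_{g,f_g}$.
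Its verdict belongs to all $\fam_{g,f_g}$.

We construct these moves one at a time.
For each register $g$ we keep a nonempty set $\funs_g$ of functions, initially $D^Z$.
For each link $\lambda$ we keep a set $I_\lambda\subseteq Z$ of \emph{fixed arguments}, initially empty.
For a register $g$ of $\lambda$, let
\[
\delta_g=w\,|Z\setminus I_\lambda|-\log|\funs_g|\enspace,\qquad\text{and let}\qquad\Phi=\sum\nolimits_g\delta_g+\sum\nolimits_\lambda|I_\lambda|\enspace.
\]
After $m$ moves we maintain the following invariant:
\begin{quote}
All tuples in $\prod_g\funs_g$ yield the same first $m$ moves.
For each register $g$ of each link $\lambda$, all functions in $\funs_g$ agree on $I_\lambda$, and $\funs_g$ is dense outside of $I_\lambda$.
Finally, $\Phi\le m$.
\end{quote}
The invariant holds for $m=0$.
Note that agreement on $I_\lambda$ implies $\delta_g\ge0$.

Moves from hubs and markers require no action.
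Consider a move from a switch of a register $g$, let $\lambda$ be its link, and let $g'$ be the other register of $\lambda$.
We choose a successor that $\sigma_{g,f}$ prescribes for at least half of the $f\in\funs_g$ and restrict $\funs_g$ to these functions.
This increases $\Phi$ by at most one, so $\Phi\le T$.
As long as $\funs_g$ is not dense outside of $I_\lambda$, we repeat the following steps.
At the beginning of each iteration, $\funs_{g'}$ is dense outside of $I_\lambda$.
\begin{enumerate}
\item Pick $J\subseteq Z\setminus I_\lambda$ and $y\in D^J$ that violate the density of $\funs_g$, with $J$ maximal.
Restrict $\funs_g$ to the functions that agree with $y$ on $J$.
\item Call an element of $D$ \emph{fresh} if it is not a component of any element of $J\cup\bigcup_\mu I_\mu$, where $\mu$ ranges over all links.
Among those $y'\in D^J$ that take only fresh values, pick one that agrees with the most functions of $\funs_{g'}$.
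Restrict $\funs_{g'}$ to these functions.
\item Add $J$ to $I_\lambda$ and exchange the roles of $g$ and $g'$.
\end{enumerate}

We analyze one iteration, using the roles before the exchange.
The set $J$ is nonempty, as the empty set does not violate density.
The restricted $\funs_g$ is dense outside of $I_\lambda\cup J$, since a violation on some $J'$ would combine with $y$ into a violation on $J\cup J'$ before the restriction.
Once $J$ is added to $I_\lambda$, the number $\delta_g$ has dropped by more than $w|J|/2$ and is still nonnegative.
Hence, before the iteration we have $|J|\le\delta_g$, and thus $|J|+\sum_\mu|I_\mu|\le\Phi\le T$.

Consequently, at most $4T$ elements of $D$ are not fresh.
By density, the fraction of functions in $\funs_{g'}$ that take such a value somewhere on $J$ is at most
\[
T\cdot4T\cdot2^{-w/2}\le2^{2\ell+2}\cdot2^{-2\ell-3}=1/2\enspace.
\]
So $y'$ exists, and the second step keeps a fraction of at least $2^{-w|J|-1}$ of $\funs_{g'}$.
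Thus, $\delta_{g'}$ grows by at most one in this iteration, and $\Phi$ changes by at most $-w|J|/2+1+|J|\le0$.
Since $I_\lambda$ grows in each iteration, the loop terminates, and the invariant is restored.

After $T$ moves, all remaining tuples yield the same verdict $U$.
Hence, $U\in\fam_{g,f}$ for all $g$ and all $f\in\funs_g$.
In particular, $U$ is regular.
By induction on $i$, it shows a value in each block $(i,a)$ on an active branch: for $i>1$, each source of its registers is either disjoint from $U$ or lies on an active branch.

Pick $x\in\set{0,1}^\ell$ such that all branches $(j,x_j)$ are active.
Let $a_0=0$ and $z_0=\mathbf 0$.
For $1\le i\le d$, let $a_i=x_{s_i}$, let $z_i$ be the value shown in the block $(i,a_i)$, and let $\lambda_i$ be the link $(i,a_i,a_{i-1})$.
For both registers $g$ of $\lambda_i$, all $f\in\funs_g$ map $z_{i-1}$ to the corresponding component of $z_i$.
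By density, this implies $z_{i-1}\in I_{\lambda_i}$.
Let $m_i$ be the move at which $z_{i-1}$ was added to $I_{\lambda_i}$.
This move starts in $\lambda_i$, and hence in the branch $(s_i,x_{s_i})$.

Let $i<d$.
When $z_{i-1}$ was added, one of the two registers of $\lambda_i$ was given a fresh value at $z_{i-1}$.
This value is a component of $z_i$, so $z_i$ was not in $I_{\lambda_{i+1}}$ at that time.
Moreover, $I_{\lambda_{i+1}}$ does not change during the move $m_i$.
Thus, $m_i<m_{i+1}$ for all $i<d$, which contradicts Lemma~\ref{lem:counter}.
\qed
\end{proof}

Since the proof uses only one graph and one initial vertex, the bound also holds for referees that know both.
Combining Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} yields the main result.

\begin{corollary}
We have $2^{\Omega(\sqrt n)}\le\dur(n,n)\le2^{\bigo(\sqrt n\log n)}$, whereas $\dur(n,2)\in\bigo(n^5)$.
\end{corollary}

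\section{Applications}
\label{sec:applications}

We now apply Theorem~\ref{thm:debates} to referees that know the cost function.
In Section~\ref{sec:applications:borel} we ignore their computational cost, in Section~\ref{sec:applications:pspace} we restrict them to polynomial time, and in Section~\ref{sec:applications:parity} we consider parity games with costs.

\subsection{Refereeing Prefix-Independent Quantitative Games}
\label{sec:applications:borel}

The proof of Theorem~\ref{thm:lower} varies both the owners and the winning condition.
Theorem~\ref{thm:upper} shows that the former is necessary, and the following result shows that the latter is, too.

\begin{theorem}
\label{thm:borel}
Let $\cost\colon V^\omega\to\nats_\infty$ be prefix-independent and Borel.
\begin{enumerate}
\item For each partition $(V_0,V_1)$, there is a referee of duration $n(n+1)^2$ that retains the value of $(\arena,\cost)$ for all arenas $\arena$ with this partition.
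\item There is a referee of duration $\bigo(n^6)$ that retains the value of $(\arena,\cost)$ for all arenas $\arena$ on $V$.
\end{enumerate}
\end{theorem}

Given a game $\game$ with edges $E$ and a pair $(H,U)$, let $\game_{H,U}$ be the game on $H[U]$ that starts in $\min U$ and inherits the owners and the costs from $\game$.
A family of debates is \emph{exact} for $\game$ if $V_0$ is a union of teams and if, in the debate on each $(H,U)$ with $H\subseteq E$, the set $V_0$ can enforce a verdict of at most $\val(\game_{H,U})$ and $V_1$ can enforce one of at least $\val(\game_{H,U})$.

\begin{lemma}
\label{lem:exact}
Let $\game$ have a prefix-independent Borel cost function.
The referee that Theorem~\ref{thm:debates} yields for debates that are exact for $\game$ retains the value of $\game$.
\end{lemma}

\begin{proof}
Let $b\in\nats$.
If $V_0$ dominates $U$ in $H$ with respect to $\set{\rho\mid\cost(\rho)\le b}$, then $\val(\game_{H,U})\le b$.
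Hence, if $\val(\game)\le b$, then Player~$0$ can enforce a verdict of at most $b$ by Theorem~\ref{thm:debates}.
Otherwise, Player~$1$ can enforce $\set{\rho\mid\cost(\rho)>b}$ by determinacy.
If $V_1$ dominates $U$ with respect to this set, then $\val(\game_{H,U})>b$, so he can enforce a verdict greater than $b$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:borel}]
1) The debates without any rounds whose verdict is $\val(\game_{H,U})$ are exact, and they yield $N=0$.

2) We use singleton teams, $r=1$, and $L=n$.
Each speaker names a subset of $V$.
A set $Q\subseteq V$ is \emph{confirmed} if all branching vertices in $Q\cap U$ name $Q$.
In particular, $\emptyset$ is confirmed.
The verdict is the minimum, over all confirmed $Q$, of the value of the game on $H[U]$ from $\min U$ in which Player~$0$ owns $Q\cap U$.
These debates depend only on $\cost$.

If all speakers in $V_0$ name $V_0$, then $V_0$ is confirmed and the verdict is at most $\val(\game_{H,U})$.
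If all speakers in $V_1$ name $\emptyset$, then no confirmed set contains a branching vertex of $V_1\cap U$.
Thus, no confirmed set gives Player~$0$ a choice that she does not have in $\game_{H,U}$, and the verdict is at least $\val(\game_{H,U})$.
Hence, the debates are exact for every arena, and $N\le n^2(n+1)$.
\qed
\end{proof}

\subsection{Polynomial-Time Referees and Polynomial Space}
\label{sec:applications:pspace}

Let $\gamefam$ be a class of quantitative games, each given by an arena and a finite description of its cost function.
The size $|\game|$ is $n$ plus the length of this description.
We say that $\gamefam$ is \emph{closed under subgames} if restricting a game to a subgraph without terminal vertices, with any initial vertex and with the same description of the costs, yields a game in $\gamefam$.
This is essentially the notion of a proper class from~\cite{Weinert}.
The class has \emph{exponential caps} if there is a monotonic polynomial $p$ such that $\val(\game)\le2^{p(|\game|)}$ or $\val(\game)=\infty$ for all $\game\in\gamefam$.

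An \emph{efficient referee} for $\gamefam$ is a polynomial-time algorithm that receives $(V_0,V_1)$, the description of the costs, and the first moves of a play, whose number is a fixed polynomial in $|\game|$.
It does not receive $E$.
It returns a verdict in $\nats_\infty$ and has to retain the value of every $\game\in\gamefam$.
Finally, a player is \emph{passive} if each vertex of that player has exactly one successor.

\begin{theorem}
\label{thm:pspace}
Let $\gamefam$ be a class of games with prefix-independent Borel costs that is closed under subgames and has exponential caps.
Then $\gamefam$ has an efficient referee if and only if its threshold problem is
\begin{enumerate}
\item in \pspace,
\item in NP for games in which Player~$1$ is passive,
\item in coNP for games in which Player~$0$ is passive, and
\item in P for games in which both players are passive.
\end{enumerate}
\end{theorem}

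\begin{proof}
An efficient referee yields a game tree of polynomial depth whose leaves are evaluated in polynomial time.
Its value is computable in polynomial space by depth-first search.
If Player~$1$ is passive, then the value is at most $b$ if and only if some leaf has a verdict of at most $b$.
If Player~$0$ is passive, this has to hold for all leaves.
If both are passive, there is only one leaf.

For the converse, we construct exact debates for the teams $V_0$ and $V_1$ with $L=1$.
If $H\subseteq E$, then $\game_{H,U}\in\gamefam$, and a player whose team is not a speaker is passive in $\game_{H,U}$.
Recall that \pspace{} equals alternating polynomial time~\cite{CKS81}.
Hence, for each of the four possible sets of speakers, the assumptions provide an alternating polynomial-time machine with binary branching that decides whether $\val(\game_{H,U})\le b$.
It branches existentially only if $V_0$ is a speaker, and universally only if $V_1$ is a speaker.

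A debate \emph{tests} $b$ by simulating this machine with one round per step.
The bits of $V_0$ resolve existential choices and those of $V_1$ resolve universal ones.
Thus, $V_0$ can enforce acceptance if $\val(\game_{H,U})\le b$, and $V_1$ can enforce rejection otherwise.

The debate performs a binary search on $\set{0,\dots,B+1}$, where $B=2^{p(|\game|)}$ and $B+1$ represents $\infty$.
Given the current interval $[b_0,b_1]$ with $b_0<b_1$, it tests $b=\lfloor(b_0+b_1)/2\rfloor$.
It continues with $[b_0,b]$ after acceptance and with $[b+1,b_1]$ after rejection.
The verdict is the last remaining element.
The team $V_0$ can maintain $b_0\le\val(\game_{H,U})$, and $V_1$ can maintain $b_1\ge\val(\game_{H,U})$.
Hence, the debates are exact.

We pad all debates to the same polynomial number of rounds.
They can be evaluated in polynomial time, so Lemma~\ref{lem:exact} and Remark~\ref{rem:efficient} yield an efficient referee.
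\qed
\end{proof}

\subsection{Refereeing Parity Games with Costs}
\label{sec:applications:parity}

In a parity game with costs, each vertex has a color in $\nats$ and each pair of vertices has a weight in $\nats$, given in binary.
The \emph{response} to a position $j$ of a path is the first position $j'\ge j$ whose color is even and at least the color at $j$.
The cost of response at $j$ is the weight of the path from $j$ to $j'$, or $\infty$ if there is no response.
The cost of a play is the limit superior of its costs of response.

These costs are prefix-independent and Borel, and the class is closed under subgames.
We use two facts from Weinert and Zimmermann~\cite{WeinertZimmermann17}: finite values are at most $n$ times the largest weight, and the threshold problem is \pspace-complete.
For binary weights, their finite-duration game has exponentially long plays, parts of which their algorithm skips.
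We obtain polynomially long plays in the original arena, with one referee for all bounds.

\begin{theorem}
\label{thm:parity}
Parity games with costs have an efficient referee.
\end{theorem}

\begin{proof}
It remains to check the last three conditions of Theorem~\ref{thm:pspace}.
If both players are passive, the only play eventually repeats a simple cycle, and its cost is computable in polynomial time.

Let Player~$0$ be passive.
Then the value exceeds $b$ if and only if the cost of some play does.
This holds if and only if there is a reachable simple cycle whose largest color is odd, or a walk of weight greater than $b$ within a reachable strongly connected component whose first position has no response before its last position.
If such a walk contains a cycle of positive weight before its last position, then a simple path to a simple cycle of positive weight, both avoiding responses, serves as a certificate.
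Otherwise, removing the cycles before the last position leaves such a walk with at most $n$ edges.
Hence, the threshold problem is in coNP.

Now let Player~$1$ be passive.
Call a closed walk $v_0\cdots v_m$ with $m\ge1$ \emph{good} if each position in $\set{1,\dots,m}$ has its response within the walk at a cost of at most $b$.
Repeating a reachable good walk yields a play of cost at most $b$.
Conversely, such a play contains a good walk between two sufficiently late visits to a vertex of the largest color occurring infinitely often.
For membership in NP it thus suffices to show that a shortest reachable good walk has length $\bigo(n^3)$.

Call a position $j\ge1$ of this walk \emph{clean} if all positions $1,\dots,j$ have their response at or before $j$.
Two clean positions carrying the same vertex would enclose a shorter good walk.
Hence, the clean positions, which include $m$, cut $\set{1,\dots,m}$ into at most $n$ segments, each ending in its only clean position.
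In each segment, we mark the last position, every position whose color is odd and exceeds all earlier odd colors of the segment, and the responses to the latter positions.
This gives at most $2n+1$ marks per segment.

An unmarked position $j$ of odd color is preceded in its segment by a marked position $j_0$ carrying the largest odd color of the segment up to $j$.
The response to $j_0$ lies after $j$, as it would otherwise be a clean position in the interior of the segment.
Its color is also large enough to respond to $j$.
Therefore, deleting a cycle of unmarked positions keeps the walk good.
By minimality, there are at most $n$ consecutive unmarked positions, so $m\in\bigo(n^3)$.
\qed
\end{proof}

Thus, each parity game with costs has the same value as a vertex-ranked game that is obtained from its arena by adding memory and that can be evaluated in polynomial space.
This addresses the first question from~\cite{Weinert} with two restrictions.
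The transformation retains only the value, and it uses the known \pspace{} upper bound rather than reproving it.

\section{Conclusion}

We have shown that a referee who knows neither the owners nor the condition of a Muller game needs $2^{n^{1/2+o(1)}}$ moves, and that either piece of information reduces this number to a polynomial.
With knowledge of the cost function, the polynomial bound holds for all prefix-independent Borel costs.
For classes of such games that are closed under subgames and have exponential caps, we have characterized when the referee can run in polynomial time.

Two questions remain.
First, our bounds on $\log\dur(n,n)$ differ by a factor of $\log n$, and we have not tried to optimize the polynomial bounds.
Second, our players use their moves to communicate.
A good strategy for the finite game thus certifies the value of the infinite one, but unlike a strategy that bounds scores~\cite{NRZ14}, it need not resemble good infinite play.
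It is open whether equally short games exist from whose strategies one can directly read off small optimal strategies for the infinite game.

\end{document}
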